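# Sharp Growth Conditions for Stochastic Approximation in Increasing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The USA algorithm of Crépey, Fort, Gobet and Stazhynski computes the chaos expansion of the limit $\phi^\star(\theta)$ of a stochastic approximation (SA) scheme with an uncertain parameter $\theta$ of dimension $d$. Its convergence is known when the Euclidean distance to the limit is a Lyapunov function for every $\theta$. We determine when stability for each fixed $\theta$ is enough. The answer is that the dimension must grow *fast enough*.

With step sizes $k^{-a}$ and about $k^b$ coefficients, USA converges for all stable affine problems with a continuous Jacobian if and only if $a+b/d>1$. Above this threshold, a restarted version converges for smooth, globally stable nonlinear problems. With a single tuning, its average attains the minimax rate and satisfies a $\sqrt k$ central limit theorem for the smooth statistics of $\phi^\star(\theta)$. For Lipschitz problems with any fractional regularity in $\theta$, possibly with many zeros, USA inherits the convergence of the mean differential equation if and only if its first $k$ step sizes sum to $o(\log k)$.

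KEYWORDS: stochastic approximation, chaos expansion, uncertainty quantification, Galerkin stability, central limit theorem, shadowing.

MSC 2020: 62L20, 41A10, 60F05, 60F15, 65L20.

## 1 Introduction

Stochastic approximation [RM51] computes a zero of a function that is known only through simulation. When the model depends on an uncertain parameter $\theta\sim\pi$, the zero becomes a function $\phi^\star:\Theta\to\mathbb R^q$ such that

$$h(\phi^\star(\theta),\theta)=0\quad\pi\text{-a.e.},\qquad h(z,\theta):=\int H(z,v,\theta)\,\mu(\theta,\mathrm dv).\tag{1.1}$$

The USA algorithm of [CFGS17] replaces the family of SA schemes indexed by $\theta$ with one scheme, which acts on a growing number of chaos coefficients of $\phi^\star$.

A stated aim of that work is to deduce convergence from assumptions on the problems with fixed $\theta$. Its central assumption is

$$(z-\phi^\star(\theta))\cdot h(z,\theta)>0\quad\text{whenever }h(z,\theta)\ne0.\tag{1.2}$$

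Ordinary SA needs much less, namely the stability of the equation $\dot z=-h(z,\theta)$. Nonconvex gradient descent, Q-learning and linear schemes with a non-normal matrix typically violate (1.2).

We ask whether USA converges whenever the problems with fixed $\theta$ do. We also address the rates and the central limit theorem (CLT) left open in [CFGS17, Remark 3.4]. The three-term recurrence of the basis, identified there as the obstacle, will be our main tool. It forces information to travel through the coefficients at a finite speed, so that a truncation level that moves faster is not felt.

### 1.1 Literature Background

**SA in Increasing Dimension.** Sieve SA is studied in [CW02], under conditions that do not fit the present problem (see [CFGS17, Remarks 3.3 and 3.4]). Mean square rates for USA under coercivity are given in [Sta18], and strongly convex minimization with a growing basis is treated in [MP26]. Sieve gradient descent attains minimax rates in regression [ZS22, CK24], and [OL27] proves CLTs for smooth functionals of sieve gradient schemes. These works concern coercive or gradient problems, whose local stability survives orthogonal projection.

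**Stability of Galerkin Systems.** At a fixed degree, the chaos projection of a stable differential equation can be unstable [SBND11, PA19]. The remedy of [PA19] is a change of variables built from the Jacobian at $\phi^\star(\theta)$, which is unknown in our setting. The instability is related to the edge effects of truncated block Toeplitz matrices [BS99]. To our knowledge, it has not been observed that the growth of the degree can remove it.

**Techniques.** We use expanding truncations [CZ86], lock-in arguments [Bor02], averaging [PJ92] and the asymptotic phase construction of [Hir94, Ben99]. Our stability estimate is in the spirit of the propagation bounds of [LR72].

### 1.2 Contributions and Outline of the Paper

- We find the exact threshold for affine problems (Theorem 1). Above it, USA converges even if all its Galerkin systems of large degree are unstable.
- For smooth nonlinear problems, we prove uniform convergence, the minimax rate and CLTs, without (1.2) (Theorem 2).
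- We characterize the step sizes for which USA reproduces the long-time behavior of general Lipschitz dynamics (Theorem 3). Some regularity in $\theta$ is indispensable (Proposition 1).

Section 2 describes the setup and Section 3 states the results. Sections 4 to 6 contain the proofs, which use two lemmas from the appendices. Section 7 discusses the choice of the parameters.

## 2 Problem Formulation and Algorithm

### 2.1 Chaos Expansion Setup

We consider two families of tensor orthonormal bases $\{B_i\}$.

- *Trigonometric:* $\Theta=(\mathbb R/2\pi\mathbb Z)^d$ with the uniform law. Distances and smoothness refer to the torus.
- *Jacobi:* $\Theta=[-1,1]^d$, with independent coordinates of density proportional to $(1-x)^{\alpha_1}(1+x)^{\alpha_2}$, where $\alpha_1,\alpha_2>-1$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2=L^2(\pi;\mathbb R^q)$. The degree of $B_i$ is its largest partial degree, and $\Pi_n$ is the orthogonal projection on the space $\mathcal S_n$ of functions of degree at most $n$. Positive constants $C,c$ may change from line to line.

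We use the following classical facts, for $n\ge1$.

**(B1)** Multiplication by a function of degree at most $r$ maps $\mathcal S_n$ into $\mathcal S_{n+r}$. By duality, it maps $\mathcal S_{n+r}^\perp$ into $\mathcal S_n^\perp$.

**(B2)** We have $\sup_\theta\sum_{\deg B_i\le n}B_i(\theta)^2\le Cn^{dL}$. Here $L=1$ in the trigonometric case and $L=2+2\max(\alpha_1,\alpha_2,-\frac12)$ in the Jacobi case [Sze75, Theorem 7.32.1].

**(B3)** Every $f\in C^s$ is within uniform distance $Cn^{-s}\|f\|_{C^s}$ of $\mathcal S_n$ (Jackson's theorem).

**(B4)** The $\Pi_n$ are uniformly bounded on $L^p(\pi)$ for all $p$ close enough to $2$ (M. Riesz's theorem and [Muc69]).

**(B5)** There is a stationary Markov process $(\vartheta_\tau)$ with marginal $\pi$ whose semigroup multiplies $B_i$ by $e^{-\tau\mu_i}$, with $\mu_i\asymp(\deg B_i)^2$. It is Brownian motion or the Jacobi diffusion [BGL14, Section 2.7].

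By (B2) and (B3), for $\phi\in\mathcal S_n$ and $\psi\in C^s$,

$$\|\phi-\psi\|_\infty\le Cn^{dL/2}\big(\|\phi-\psi\|+n^{-s}\|\psi\|_{C^s}\big).\tag{2.1}$$

For $f=\sum u_iB_i$, set $\|f\|_{(\sigma)}^2:=\sum(1+\deg B_i)^{2\sigma}|u_i|^2$. Summing over dyadic blocks of degrees gives, for $2\le p\le\infty$,

$$\|f\|_{L^p}\le C\|f\|_{(\sigma)}\ \text{ if }\sigma>dL\Big(\frac12-\frac1p\Big),\qquad\|f\|_{(\sigma)}\le C\|f\|_{C^s}\ \text{ if }\sigma<s.\tag{2.2}$$

For $\sigma>dL/2$, the closed balls of $\|\cdot\|_{(\sigma)}$ are compact in the uniform norm.

### 2.2 The USA Algorithm

A *design* consists of step sizes $\gamma_k$ and degrees $n_k$. Set

$$t_k:=\sum_{j\le k}\gamma_j,\qquad P_k:=\Pi_{n_k},\qquad\mathcal K_k(\theta,\theta'):=\sum_{\deg B_i\le n_k}B_i(\theta)B_i(\theta').$$

Let $m_k\asymp n_k^d$ be the number of terms in the last sum, and let $Q_k:=\sup_\theta\mathcal K_k(\theta,\theta)$.

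Let $(\theta_k,V_k)$ be i.i.d. with law $\pi(\mathrm d\theta)\mu(\theta,\mathrm dv)$ and natural filtration $(\mathcal F_k)$. Starting from a constant $\phi^0=z_0$, the algorithm is

$$\phi^k=\phi^{k-1}-\gamma_kH\big(\phi^{k-1}(\theta_k),V_k,\theta_k\big)\,\mathcal K_k(\theta_k,\cdot).\tag{2.3}$$

This is [CFGS17, Algorithm 1] with one draw per iteration and no projection set.

We write $h(\phi)$ for $\theta\mapsto h(\phi(\theta),\theta)$. The flow of $\dot z=-h(z,\theta)$ is denoted by $\Phi_t(z,\theta)$, and it acts on functions in the same way. A matrix is *stable* if its eigenvalues have positive real parts.

## 3 When the USA Algorithm Converges

### 3.1 Assumptions

**H1.** *There are $a\in(\frac12,1]$ and $b>0$ with $bL<2a-1$ such that*

$$n_k=\lfloor k^{b/d}\rfloor,\qquad ck^{-2}\le\gamma_k\le Ck^{-a},\qquad t_k\to\infty.$$

Thus $m_k\asymp k^b$ and $\sum\gamma_k^2Q_k<\infty$, which is the variance condition of [CFGS17]. When $\gamma_k=k^{-a}$, we speak of a *power design*.

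**H2.** *Uniformly in $\theta$, the map $h(\cdot,\theta)$ is Lipschitz and $\int|H(z,v,\theta)|^2\mu(\theta,\mathrm dv)\le C(1+|z|^2)$.*

Under H2, the recursion (2.3) reads

$$\phi^k=\phi^{k-1}-\gamma_kP_kh(\phi^{k-1})-\gamma_k\eta^k,\tag{3.1}$$

where $\eta^k\in\mathcal S_{n_k}$ is a martingale difference. Since $\|\mathcal K_k(\theta,\cdot)\|^2=\mathcal K_k(\theta,\theta)$,

$$\mathbb E\big[\|\eta^k\|^2\mid\mathcal F_{k-1}\big]\le C\min\big\{Q_k(1+\|\phi^{k-1}\|^2),\ m_k(1+\|\phi^{k-1}\|_\infty^2)\big\}.\tag{3.2}$$

**H3.** *For some integer $s>dL/2$, the maps $h$ and $\partial_zh$ are $C^s$ on $\mathbb R^q\times\Theta$. There is a continuous function $\phi^\star$ such that, for every $\theta$:*

- *$\Phi_t(z,\theta)\to\phi^\star(\theta)$ as $t\to\infty$, for all $z$;*
- *$A(\theta):=\partial_zh(\phi^\star(\theta),\theta)$ is stable;*
- *$z\mapsto H(z,\cdot,\theta)\in L^2(\mu(\theta,\cdot))$ is continuous at $\phi^\star(\theta)$.*

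Under H3, we set $\delta:=2s/d>L$ and

$$\Gamma(\theta):=\int(HH^\top)(\phi^\star(\theta),v,\theta)\,\mu(\theta,\mathrm dv),\qquad\Sigma:=\int_0^\infty e^{-tA}\Gamma e^{-tA^\top}\mathrm dt.$$

**H4.** *There are $\varepsilon\in(0,1]$ and $g:\Theta\to[0,\infty]$ with $\int g^\varepsilon\mathrm d\pi<\infty$ such that*

$$|h(z,\theta)-h(z,\theta')|\le(1+|z|)\,(g(\theta)+g(\theta'))\,|\theta-\theta'|^\varepsilon.$$

This allows Hölder dependence on $\theta$, as well as jumps across smooth hypersurfaces.

**H5.** *For all $z,\theta$, the flow $\Phi_t(z,\theta)$ has a limit as $t\to\infty$. Moreover, $\sup_{t\ge0}|\Phi_t(z,\theta)|\le C|z|+G(\theta)$ for some square integrable $G$.*

**Remark 3.1.** H5 does not restrict the number of zeros. It covers gradients of analytic nonconvex potentials that lie between two fixed positive definite quadratics, up to constants. It also covers $h(z,\theta)=z-T(z,\theta)$ when $T$ is a uniform contraction for some norm, as in synchronous Q-learning.

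### 3.2 Restarts

Restarts are used only in Theorem 2. Under its assumptions, we can fix $\sigma$ such that

$$dL/2<\sigma<s,\qquad2\sigma b/d<2a-1-b.\tag{3.3}$$

The *restarted algorithm* first computes the right-hand side of (2.3). If its norm $\|\cdot\|_{(\sigma)}$ exceeds one plus the number of previous restarts, the algorithm sets $\phi^k=z_0$ instead. The sequences $\gamma_k$ and $n_k$ are not reset.

### 3.3 Main Results

**Theorem 1.** *For a power design satisfying H1, the following are equivalent.*

*(i) $a+b/d>1$.*

*(ii) For every $q$, every $z_0$ and every problem satisfying H2 with $h(z,\theta)=A(\theta)(z-\phi^\star(\theta))$, where $A$ is continuous and everywhere stable, $\|\phi^k-\phi^\star\|\to0$ almost surely and in mean square.*

*If $a+b/d<1$, there is such a problem for which $\limsup_k\|\phi^k\|=\infty$ a.s.*

Let $\Omega^\star:=\{\|\phi^k-\phi^\star\|_\infty\to0\}$ and $\bar\phi^k:=k^{-1}\sum_{j=1}^k\phi^j$.

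**Theorem 2.** *Assume H2 and H3, and take a power design with*

$$a<1,\qquad a+b/d>1,\qquad(1+L)b<2a-1.\tag{3.4}$$

**Convergence.** *The restarted algorithm a.s. restarts finitely many times, and $\mathbb P(\Omega^\star)=1$. Without restarts, if the algorithm is launched from $z_0$ at index $k_0$, then $\mathbb P(\Omega^\star)\to1$ as $k_0\to\infty$.*

*The next statements hold for both versions, conditionally on $\Omega^\star$.*

**Rates.**

$$\|\phi^k-\phi^\star\|^2=O_{\mathbb P}\big(\gamma_km_k+m_k^{-\delta}\big),\qquad\|\bar\phi^k-\phi^\star\|^2=O_{\mathbb P}\big(m_k/k+m_k^{-\delta}\big).\tag{3.5}$$

**Central limit theorems.** *If moreover $b\delta>1/2$, then for every $f\in C^s(\Theta;\mathbb R^q)$,*

$$\gamma_k^{-1/2}\langle\phi^k-\phi^\star,f\rangle\Rightarrow\mathcal N\Big(0,\int f^\top\Sigma f\,\mathrm d\pi\Big),\tag{3.6}$$

$$\sqrt k\,\langle\bar\phi^k-\phi^\star,f\rangle\Rightarrow\mathcal N\Big(0,\int f^\top A^{-1}\Gamma A^{-\top}f\,\mathrm d\pi\Big).\tag{3.7}$$

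*For $F\in C^{s+1}(\mathbb R^q)$, the sequence $\sqrt k\int(F(\bar\phi^k)-F(\phi^\star))\,\mathrm d\pi$ has the limit (3.7) with $f=\nabla F(\phi^\star)$.*

**Remark 3.2.** The limiting covariances are multiplication operators, so they are not of trace class unless they vanish. Hence (3.6) and (3.7) cannot be strengthened to CLTs in the norm of $L^2$.

**Theorem 3.** *For a design satisfying H1, the following are equivalent.*

*(i) $t_k=o(\log k)$.*

*(ii) For every problem satisfying H2 and H4, and every $z_0$, there are $c>0$ and a random $\chi\in L^2$ such that $\|\phi^k-\Phi_{t_k}(\chi)\|=O(k^{-c})$ a.s.*

*(iii) For every problem satisfying H2, H4 and H5, and every $z_0$, the sequence $\phi^k$ a.s. converges in $L^2$ to a solution of (1.1).*

The regularity in $\theta$ required in Theorems 1 and 3 cannot be dropped.

**Proposition 1.** *In each of the following cases, there is a linear problem $h(z,\theta)=A(\theta)z$ satisfying H2, with all the $A(\theta)$ orthogonally similar to one stable matrix, such that $\limsup_k\|\phi^k\|=\infty$ a.s.*

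*(a) Any design satisfying H1, with $A$ measurable.*

*(b) The trigonometric basis and any power design satisfying H1 with $a<1$. Here $A$ depends on one coordinate and is smooth except for one jump.*

## 4 Proof of Theorem 1

For a power design, the time spent at degree $n$ is

$$\Delta_n:=\sum_{k:\,n_k=n}\gamma_k\asymp n^{(d/b)(1-a-b/d)}.\tag{4.1}$$

Thus (i) means that $\Delta_n\to0$.

### 4.1 Stability

We identify $A$ with a multiplication operator, and extend the Galerkin operator from $\mathcal S_{n_k}$ to $L^2$ by

$$\mathcal A_k:=A-(I-P_k)AP_k=P_kA+(I-P_k)A(I-P_k).$$

For $k\ge j$, set

$$U(k,j):=(I-\gamma_k\mathcal A_k)\cdots(I-\gamma_{j+1}\mathcal A_{j+1}),\qquad M(k,j):=\prod_{i=j+1}^k(I-\gamma_iA).$$

**Lemma 1.** *Let $A$ be continuous and everywhere stable, and let $\Delta_n\to0$. There are $\lambda>0$ and Hilbert norms $|\cdot|_k$ on $L^2$, equivalent to $\|\cdot\|$ uniformly in $k$, such that*

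$$\|U(k,j)\|\le Ce^{-\lambda(t_k-t_j)},\qquad|(I-\gamma_k\mathcal A_k)f|_k\le(1-\lambda\gamma_k)|f|_{k-1}.\tag{4.2}$$

*Proof.* By compactness of $\Theta$, there is $T$ such that $\sup_\theta|e^{-tA(\theta)}|\le1/8$ for $t\ge T$. Consider $j,k$ with $T\le t_k-t_j\le T+1$. For large $j$, we have $\|M(k,j)\|\le1/4$. Duhamel's formula gives

$$U(k,j)-M(k,j)=\sum_{i=j+1}^k\gamma_i\,U(k,i)\,(I-P_i)AP_i\,M(i-1,j),\tag{4.3}$$

and $\|U(k,i)\|\le C$ on such a window.

The function $A$ and the functions $M(i,j)$ with $t_i-t_j\le T+1$ form a bounded equicontinuous family. Given $\epsilon\in(0,1)$, they can therefore be approximated uniformly within $\epsilon$ by matrix functions $\tilde A,\tilde M$ of degree at most some $r=r(\epsilon)$.

By (B1), the operator $(I-\Pi_n)\tilde A\Pi_n\tilde M$ vanishes on $\mathcal S_{n-2r}$ and on $\mathcal S_{n+r}^\perp$. Hence

$$\|(I-P_i)AP_iM(i-1,j)f\|\le C\epsilon\|f\|+C\|(\Pi_{n_i+r}-\Pi_{n_i-2r})f\|.$$

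A given degree lies in $(n-2r,n+r]$ for at most $3r$ values of $n$, so that

$$\sum_{i>j}\gamma_i\|(\Pi_{n_i+r}-\Pi_{n_i-2r})f\|^2\le3r\sup_{n\ge n_j}\Delta_n\,\|f\|^2.$$

By the Cauchy–Schwarz inequality, (4.3) has norm at most $C\epsilon+C(r\sup_{n\ge n_j}\Delta_n)^{1/2}$, with $C$ independent of $\epsilon$ and $j$. Choosing $\epsilon$ small and then $j$ large gives $\|U(k,j)\|\le1/2$. Concatenating windows proves the first bound in (4.2).

Now set $|f|_j^2:=\sum_{i\ge j}\gamma_{i+1}\|U(i,j)f\|^2$. The first bound gives $|f|_j\le C\|f\|$. The reverse inequality holds because $\|U(i,j)f\|\ge\|f\|/2$ whenever $t_i-t_j\le c$. Finally,

$$|f|_{k-1}^2=\gamma_k\|f\|^2+|(I-\gamma_k\mathcal A_k)f|_k^2,$$

which yields the second bound after decreasing $\lambda$. □

### 4.2 Proof of the Convergence Above the Threshold

The function $\phi^\star=-A^{-1}h(0,\cdot)$ is bounded. The error $D^k:=\phi^k-\phi^\star$ satisfies

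$$D^k=(I-\gamma_k\mathcal A_k)D^{k-1}+\gamma_kr^k-\gamma_k\eta^k,\tag{4.4}$$

where $r^k=-(I-P_k)A(I-P_k)\phi^\star$ is deterministic and tends to $0$. By (4.2) and (3.2),

$$\mathbb E|D^k|_k^2\le(1-\lambda\gamma_k+C\gamma_k^2Q_k)\,\mathbb E|D^{k-1}|_{k-1}^2+C\gamma_k\|r^k\|^2+C\gamma_k^2Q_k.$$

Since $\sum\gamma_k=\infty$ and $\sum\gamma_k^2Q_k<\infty$, we obtain $\mathbb E\|D^k\|^2\to0$.

The centered error $Z^k:=D^k-\mathbb ED^k$ solves (4.4) without $r^k$. Therefore

$$\mathbb E\big[|Z^k|_k^2\mid\mathcal F_{k-1}\big]\le(1-\lambda\gamma_k)|Z^{k-1}|_{k-1}^2+C\gamma_k^2Q_k(1+\|\phi^{k-1}\|^2).$$

The last term has summable expectation. The Robbins–Siegmund lemma [RS71] gives $Z^k\to0$ a.s., hence $D^k\to0$ a.s.

### 4.3 Proof of the Divergence at and Below the Threshold

Let $x$ be the first coordinate of $\theta$. Put $X=x$ in the Jacobi case and $X=\cos x$ in the trigonometric case. Identify $\mathbb R^4$ with $\mathbb C^2$, so that transposes become adjoints. Take $H(z,v,\theta)=A(\theta)z+v$ with $v$ standard Gaussian and

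$$A=I-\mathrm iKN,\qquad N=\begin{pmatrix}X&1\\-X^2&-X\end{pmatrix},\qquad K>0.$$

Since $N^2=0$, the only eigenvalue of $A(\theta)$ is $1$.

Let $p_n$ be the orthonormal polynomials in $X$. Their recurrence coefficients $\beta_n:=\langle Xp_n,p_{n+1}\rangle$ are positive and tend to $1/2$. On scalar functions of degree at most $n$, put $J=\Pi_nX\Pi_n$, and let $E$ be the projection on the basis functions of degree exactly $n$ in $x$. The three-term recurrence gives

$$\Pi_nX^2\Pi_n=J^2+\beta_n^2E.$$

The map $S(f_1,f_2):=(f_1,(Jf_1+f_2)/\beta_n)$ and its inverse are bounded uniformly in $n$, and a direct computation shows that

$$S\,(\mathrm i\Pi_nN\Pi_n)\,S^{-1}=\beta_n\begin{pmatrix}0&\mathrm iI\\-\mathrm iE&0\end{pmatrix}.\tag{4.5}$$

This operator has norm $\beta_n$ and has $\pm\beta_n$ among its eigenvalues. For $K>2$, all Galerkin systems of large degree are thus unstable.

**First case: $a+b/d<1$.** Take $K=4$ and let $k,k'$ be the first and last indices of degree $n$. By (4.1), $t_{k'}-t_k$ exceeds a positive power of $k$ for large $n$.

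We apply Lemma 2 of Appendix A with $\lambda=4\beta_n-1$ and $|f|_*=\|(S^*)^{-1}f\|$. In this norm, $W:=(\mathrm i\Pi_nN\Pi_n)^*$ has operator norm $\beta_n$. Let $\zeta$ be a unit eigenvector of $W$ for the eigenvalue $\beta_n$. On $\mathcal S_n$ we have $-\Pi_n(A^*+\lambda)=4(W-\beta_n)$, so (A.1) holds with $\epsilon_j=0$. Hence $\limsup\|\phi^k\|=\infty$ a.s.

**Second case: $a+b/d=1$.** Take $z_0=(1,0)$. The mean satisfies $\mathbb E\phi^k=(I-\gamma_kP_kA)\mathbb E\phi^{k-1}$. Let $u_n$ be the $p_n$-coefficient of its first component at the last index of degree $n$, with $u_0=1$. No degree is skipped, since $b/d<1$.

When degree $n$ is entered, the two $p_n$-coefficients of $S\,\mathbb E\phi^k$ are $(0,\beta_{n-1}u_{n-1}/\beta_n)$. By (4.5), they then evolve independently of the other coefficients. Diagonalizing their $2\times2$ recursion gives

$$|u_n|=\frac{\beta_{n-1}}{\beta_n}\,\frac{R_n^+-R_n^-}2\,|u_{n-1}|,\qquad R_n^\pm:=\prod_{k:\,n_k=n}(1-\gamma_k\pm K\beta_n\gamma_k).$$

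Since $\gamma_1=1$ and $\gamma_k<1$ for $k\ge2$, we have $R_n^+>R_n^-$ for every $n$, so no $u_n$ vanishes. Let $K>2$. For large $n$, we have $|R_n^-|\le1$ and $R_n^+\ge e^{(K\beta_n-1)\Delta_n/2}$. By (4.1), $\inf\Delta_n>0$.

For $K$ large, we conclude that $|u_n|\ge2|u_{n-1}|$ eventually. Thus $\limsup\mathbb E\|\phi^k\|=\infty$, and (ii) fails. □

## 5 Proof of Theorem 2

By the implicit function theorem, $\phi^\star$ and $A$ are $C^s$. Lemma 1 applies. Since $a<1$, we have, for all $\lambda>0$ and $\alpha\in\mathbb R$,

$$\sum_{j\le k}\gamma_je^{-\lambda(t_k-t_j)}j^\alpha=O(k^\alpha),\qquad\gamma_j\sum_{i\ge j}e^{-\lambda(t_i-t_j)}=O(1).\tag{5.1}$$

### 5.1 Lock-In

Each $\phi^\star(\theta)$ attracts a ball around it exponentially fast, with radius and rate uniform in $\theta$. By H3 and compactness, $\Phi_t(z,\theta)\to\phi^\star(\theta)$ exponentially fast, uniformly on compact sets of $(z,\theta)$.

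Put $\psi_t:=\Phi_t(z_0,\cdot)$. Each $\theta$-derivative of $\psi_t$ of order at most $s$ solves a linear equation with matrix $-\partial_zh(\psi_t,\theta)$. Its forcing is a polynomial in lower order derivatives, with bounded coefficients. The matrix differs from $-A$ by a term that is integrable in time, so the fundamental solution decays exponentially. By induction on the order,

$$\sup_{t\ge0}\|\psi_t\|_{C^s}<\infty.\tag{5.2}$$

Launch (2.3) from $z_0$ at index $k_0$. Set

$$\psi^k:=\psi_{t_k-t_{k_0}},\qquad D^k:=\phi^k-\psi^k,\qquad\omega_k:=\|\psi^{k-1}-\phi^\star\|_\infty.$$

In this subsection, constants do not depend on $k_0$. In particular, $\sum_{k>k_0}\gamma_k\omega_k\le C$. The recursion (4.4) holds with

$$\begin{aligned}r^k={}&-P_k\big[h(\phi^{k-1})-h(\psi^{k-1})-AD^{k-1}\big]+(I-P_k)h(\psi^{k-1})\\&-(I-P_k)A(I-P_k)\psi^{k-1}+e^k,\end{aligned}$$

where $e^k:=-(\psi^k-\psi^{k-1})/\gamma_k-h(\psi^{k-1})=O(\gamma_k)$. By (5.2) and (B3), if $\|D^{k-1}\|_\infty\le1$, then

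$$|r^k|_k\le C_0(\|D^{k-1}\|_\infty+\omega_k)\,|D^{k-1}|_{k-1}+Cn_k^{-s}+C\|e^k\|.\tag{5.3}$$

Fix $\epsilon_0\in(0,1]$ with $C_0\epsilon_0\le\lambda/2$, and let $\tau$ be the first $k$ such that $\|D^k\|_\infty>\epsilon_0$. Put $\kappa:=\sigma b/d$, so that $k^\kappa\asymp n_k^\sigma$. Define

$$Z^{k_0}=0,\qquad Z^k=(I-\gamma_k\mathcal A_k)Z^{k-1}-\gamma_k\eta^k1_{\{\tau\ge k\}}.$$

We have $1/k=o(\gamma_k)$. Hence, by (4.2) and (3.2), for large $k_0$ the sequence

$$k^{2\kappa}|Z^k|_k^2+C\sum_{i>k}i^{2\kappa}\gamma_i^2m_i$$

is a nonnegative supermartingale. The series converges by (3.3). By the maximal inequality, the event $\{\sup_kk^\kappa|Z^k|_k\le1\}$ has probability tending to $1$ as $k_0\to\infty$.

On this event, $y_k:=k^\kappa|D^k-Z^k|_k$ satisfies, by (5.3),

$$y_k\le(1-\lambda\gamma_k/4+C\gamma_k\omega_k)\,y_{k-1}+C\gamma_k,\qquad k_0<k\le\tau.$$

Hence $y_k\le C$, that is, $\|D^k\|\le Cn_k^{-\sigma}$ for $k\le\tau$. By (2.1), $\|D^k\|_\infty\le Cn_k^{dL/2-\sigma}$ for these $k$. For large $k_0$, this forces $\tau=\infty$, and $\Omega^\star$ occurs. On the same event, (2.2) gives

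$$\|\phi^k\|_{(\sigma)}\le\|P_k\psi^k\|_{(\sigma)}+Cn_k^\sigma\|D^k\|\le C_1\quad\text{for all }k\ge k_0.\tag{5.4}$$

### 5.2 Proof of the Almost Sure Convergence

By (5.4) and the strong Markov property, every restart of large enough rank is the last one with conditional probability at least $1/2$. So there are a.s. finitely many restarts.

After the last one, the iterates satisfy (3.1) and stay in a ball of $\|\cdot\|_{(\sigma)}$, which is compact in the uniform norm. Its image under $h$ is compact in $L^2$, so $(I-P_k)h(\phi^{k-1})\to0$. By (3.2), the series $\sum\gamma_k\eta^k$ converges a.s. Gronwall's lemma then yields, for every $T$,

$$\sup_{k:\,0\le t_k-t_j\le T}\|\phi^k-\Phi_{t_k-t_j}(\phi^j)\|\to0\qquad(j\to\infty).$$

The flow converges to $\phi^\star$ uniformly on the ball. Letting $T\to\infty$ shows that $\phi^k\to\phi^\star$ in $L^2$. By compactness, the convergence is uniform.

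### 5.3 Proof of the Rates (3.5)

From now on $D^k:=\phi^k-\phi^\star$. Outside restarts, (4.4) and (5.3) hold with $\psi^k=\phi^\star$, $\omega_k=0$ and $e^k=0$.

Fix a large $k_1$. Let $\tau$ now be the first $k\ge k_1$ at which a restart occurs or $\|D^k\|_\infty>\epsilon_0$. Since $\mathbb P(\Omega^\star\cap\{\tau<\infty\})\to0$ as $k_1\to\infty$, it suffices to bound error terms on $\{\tau=\infty\}$. There, each $j$-th increment may be multiplied by the predictable indicator $1_{\{\tau\ge j\}}$, and we do so without further mention.

Put $\rho_k^2:=\gamma_km_k+m_k^{-\delta}$ and $w_k:=\mathbb E[|D^k|_k^21_{\{\tau>k\}}]$. By (4.2), (5.3) and (3.2), we have $w_k\le(1-c\gamma_k)w_{k-1}+C\gamma_k\rho_k^2$. Hence, by (5.1),

$$\mathbb E\big[\|D^k\|^21_{\{\tau>k\}}\big]\le C\rho_k^2.\tag{5.5}$$

This is the first rate. Summing (4.4) gives

$$\bar\phi^k-\phi^\star=\frac1k\sum_{j=k_1+1}^k\Big(\gamma_j\sum_{i=j}^kU(i,j)\Big)(r^j-\eta^j)+O_{\mathbb P}(1/k).$$

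The operators in parentheses are deterministic, and they are bounded by (4.2) and (5.1). The martingale part therefore has second moment $O(m_k/k)$. By (5.3), (2.1), (5.5) and (3.4),

$$\mathbb E\|r^j\|\le C\big(m_j^{L/2}\rho_j^2+m_j^{-\delta/2}\big)\le C\big(\sqrt{m_j/j}+m_j^{-\delta/2}\big).$$

The dominant power of $j$ on the right has exponent greater than $-1$. Averaging over $j\le k$ gives the second rate.

### 5.4 Proof of the Central Limit Theorems

We now linearize without projection:

$$D^j=(I-\gamma_jA)D^{j-1}+\gamma_j(\hat r^j-\eta^j),$$

$$\hat r^j:=(I-P_j)h(\phi^{j-1})-\big[h(\phi^{j-1})-AD^{j-1}\big].$$

Let $g\in C^s$ be deterministic. Moving $I-P_j$ onto $g$ and using (5.5), we get

$$\mathbb E|\langle\hat r^j,g\rangle|\le C\|g\|_{C^s}(n_j^{-s}\rho_j+\rho_j^2)\le C\|g\|_{C^s}\,\rho_j^2.\tag{5.6}$$

Here $\rho_j^2=O(j^{-1/2-c})$, because $a-b>1/2$ and $b\delta>1/2$.

Set $\xi_j:=H(\phi^\star(\theta_j),V_j,\theta_j)$. Then

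$$\langle\eta^j,g\rangle=\xi_j\cdot g(\theta_j)+\nu_j(g),\qquad\mathbb E\,\nu_j(g)^2\le o(1)\,\|g\|_{C^s}^2,\tag{5.7}$$

where $\nu_j(g)$ is a martingale difference. Indeed, $\nu_j(g)$ is the conditionally centered version of

$$H(\phi^{j-1}(\theta_j),V_j,\theta_j)\cdot(P_jg)(\theta_j)-\xi_j\cdot g(\theta_j).$$

Replacing $P_jg$ by $g$ costs $Cn_j^{-2s}\|g\|_{C^s}^2$ in mean square. Replacing $\phi^{j-1}$ by $\phi^\star$ costs $o(1)\|g\|_\infty^2$, by (5.5), H3 and dominated convergence.

Let $f_{j,k}:=M(k,j)^\top f$. Write $M(k,j)$ as a Cauchy integral over a contour in the open right half-plane that surrounds the spectra of all the $A(\theta)$. On this contour the resolvent is bounded in $C^s$, so

$$\|f_{j,k}\|_{C^s}\le Ce^{-c(t_k-t_j)}.$$

By (5.1), the functions $g_{j,k}:=\gamma_j\sum_{i=j}^kf_{j,i}$ are bounded in $C^s$. Unrolling the recursion and applying (5.6), (5.7) and (5.1), we obtain

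$$\gamma_k^{-1/2}\langle D^k,f\rangle=-\gamma_k^{-1/2}\sum_{j\le k}\gamma_j\,\xi_j\cdot f_{j,k}(\theta_j)+o_{\mathbb P}(1),$$

$$\sqrt k\,\langle\bar\phi^k-\phi^\star,f\rangle=-k^{-1/2}\sum_{j\le k}\xi_j\cdot g_{j,k}(\theta_j)+o_{\mathbb P}(1).$$

Both sums have independent centered terms. The $j$-th term is bounded by $c_{j,k}|\xi_j|$, with $\sum_jc_{j,k}^2\le C$ and $\max_jc_{j,k}\to0$. Since the $\xi_j$ are i.i.d. and square integrable, Lindeberg's condition holds.

On windows of bounded length in time, ratios of step sizes tend to $1$ and $M(k,j)-e^{-(t_k-t_j)A}\to0$. The first variance is therefore a Riemann sum converging to $\int f^\top\Sigma f\,\mathrm d\pi$. Likewise, for each $\epsilon>0$,

$$g_{j,k}\to\int_0^\infty e^{-tA^\top}f\,\mathrm dt=A^{-\top}f$$

uniformly in $\theta$ and in $\epsilon k\le j\le(1-\epsilon)k$. This identifies the second variance.

Any fixed number of terms is negligible in either sum. The limits thus hold conditionally on any event of positive probability in $\bigcup_j\mathcal F_j$ and, by approximation, conditionally on $\Omega^\star$. This proves (3.6) and (3.7).

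The claim about $F$ follows from Taylor's formula, since $\bar\phi^k\to\phi^\star$ uniformly on $\Omega^\star$ and $\|\bar\phi^k-\phi^\star\|^2=o_{\mathbb P}(k^{-1/2})$ by (3.5). □

## 6 Proofs of Theorem 3 and Proposition 1

That (ii) implies (iii) follows from H5 and dominated convergence, because the limit of a trajectory is a zero of $h(\cdot,\theta)$.

### 6.1 Proof that (i) Implies (ii)

By (i), $e^{Ct_k}=k^{o(1)}$ for every $C$. Below, $\Xi$ denotes a.s. finite random constants.

**The noise.** By (3.1), (3.2) and Gronwall's lemma, $\mathbb E\|\phi^k\|^2\le Ce^{Ct_k}$. Put $\nu:=2a-1-bL>0$, and choose $\sigma\in(0,1]$ with $2\sigma b/d\le\nu/4$. Then

$$\mathbb E\|\gamma_k\eta^k\|_{(\sigma)}^2\le k^{-1-3\nu/4+o(1)}.$$

Hence the martingale $\sum k^{\nu/4}\gamma_k\eta^k$ converges a.s. for $\|\cdot\|_{(\sigma)}$. By Abel summation, $S_k:=\sum_{j>k}\gamma_j\eta^j$ satisfies $\|S_k\|_{(\sigma)}\le\Xi(k+1)^{-\nu/4}$. The sequence $Y^k:=\phi^k-S_k$ solves

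$$Y^k=Y^{k-1}-\gamma_kP_kh(Y^{k-1}+S_{k-1}).\tag{6.1}$$

**Regularity of the iterates.** Choose $p>2$ so close to $2$ that (B4) and (2.2) apply. Gronwall's lemma applied to (6.1) gives

$$\|\phi^k\|_{L^p}\le\Xi e^{Ct_k}.\tag{6.2}$$

For $\tau\in(0,1]$ and $f=\sum u_iB_i$, define, using (B5),

$$[f]_\tau^2:=\tfrac12\mathbb E|f(\vartheta_\tau)-f(\vartheta_0)|^2=\sum_i(1-e^{-\tau\mu_i})|u_i|^2.$$

The second expression shows that

$$[\Pi_nf]_\tau\le[f]_\tau,\qquad[f]_\tau\le C\tau^{\sigma/2}\|f\|_{(\sigma)},\qquad\|(I-\Pi_n)f\|\le C[f]_{n^{-2}}.\tag{6.3}$$

Applied to functions of degree one, it also gives $\mathbb E|\vartheta_\tau-\vartheta_0|^2\le C\tau$.

Let $\omega:=\sup_z|h(z,\vartheta_\tau)-h(z,\vartheta_0)|/(1+|z|)$. This variable is bounded by H2. By H4 and the Cauchy–Schwarz inequality, $\mathbb E\,\omega^{\varepsilon/2}\le C\tau^{\varepsilon^2/4}$, and the same bound follows for all higher moments. The first expression of $[\cdot]_\tau$ and Hölder's inequality now yield, for some $c\in(0,\sigma/2]$,

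$$[h(f)]_\tau\le C[f]_\tau+C\tau^c(1+\|f\|_{L^p}).$$

Insert this in (6.1), and use (6.2), (6.3) and Gronwall's lemma. We get $[\phi^k]_\tau+[h(\phi^k)]_\tau\le\Xi\tau^ce^{Ct_k}$, uniformly in $\tau$. The choice $\tau=n_k^{-2}$ gives

$$\|(I-P_k)h(\phi^{k-1})\|\le\Xi\,n_k^{-2c}e^{Ct_k}.$$

**Conclusion.** Comparing (6.1) with one step of the flow, we find $c'>0$ such that

$$\|Y^k-\Phi_{\gamma_k}(Y^{k-1})\|\le\Xi\gamma_ke^{Ct_k}\big(n_k^{-2c}+k^{-\nu/4}+\gamma_k\big)\le\Xi\gamma_kk^{-c'}.$$

For every real $t$, the map $\Phi_t$ is $e^{C|t|}$-Lipschitz on $L^2$. Hence $\chi^k:=\Phi_{-t_k}(Y^k)$ satisfies

$$\|\chi^k-\chi^{k-1}\|\le\Xi\gamma_ke^{Ct_k}k^{-c'}\le\Xi\,\gamma_ke^{-t_k}\,k^{-c'/2}.$$

Since $\sum\gamma_ke^{-t_k}\le1$, the sequence $\chi^k$ has a limit $\chi$, and $\|\chi^k-\chi\|\le\Xi k^{-c'/2}$. Applying $\Phi_{t_k}$ and adding $S_k$ proves (ii).

### 6.2 The Counterexamples

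Let $\Psi$ be a real function of the first coordinate $x$, and let $K>1$. On $\mathbb C^2$, take $H(z,v,\theta)=A(\theta)z+v$ with $v$ standard Gaussian and

$$A=I-K\begin{pmatrix}1&e^{-\mathrm i\Psi}\\-e^{\mathrm i\Psi}&-1\end{pmatrix}.$$

All these matrices are unitarily similar, and $(A-I)^2=0$. So H2 and H5 hold.

Put $\lambda=K-1$. For $\zeta=(\xi,0)$ and $w=(w_1,w_2)\in\mathcal S_{n_j}$, we have

$$-\langle(A^*+\lambda)(\zeta+w),w\rangle=K\langle e^{\mathrm i\Psi}\xi,w_2\rangle-2K\|w_2\|^2\le\frac K8\|P_j(e^{\mathrm i\Psi}\xi)\|^2,$$

where scalar products are real. Given $k$, let $k'$ be the first index with $\lambda(t_{k'}-t_k)\ge3\log k$. By Lemma 2, $\limsup\|\phi^k\|=\infty$ a.s. provided that, along a sequence $k\to\infty$, there are scalar functions $\xi$ of degree at most $n_k$ with

$$\|\xi\|\asymp1,\qquad\|P_{k'}(e^{\mathrm i\Psi}\xi)\|=O(1/\log k).\tag{6.4}$$

**Proof that (iii) implies (i).** Suppose that (i) fails. Then there is $c_0>0$ such that $t_{k^2}-t_k\ge c_0\log k$ for infinitely many $k$. Otherwise, summing along $k=2^{2^i}$ would give (i). Take $K=1+3/c_0$, so that $k'\le k^2$ for these $k$.

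Let $\Psi=|x|^{-\rho}$ with $\rho=2L+10$. Then H4 holds with $g=C|x|^{-\rho-1}$ and $\varepsilon<1/(\rho+1)$.

Put $n=n_k$ and $\ell=n^{-1/2}$. Let $f(x)=\ell^{-1/2}f_0(x/\ell)$, where $f_0\neq0$ is smooth and supported in $[1,2]$. Then $\|f\|\asymp1$, and $\xi:=\Pi_nf$ satisfies $\|\xi-f\|\le Cn^{-1/4}$ by (B3).

Let $P$ be a function of $x$ with unit norm and degree at most $n_{k'}\le(n+1)^2$. By (B2) in dimension one and the Markov–Bernstein inequality, $|P|+|P'|\le Cn^{L+4}$. On $[\ell,2\ell]$, we have $|\Psi'|\asymp\ell^{-\rho-1}$ and the density of $x$ is smooth. One integration by parts gives

$$|\langle e^{\mathrm i\Psi}f,P\rangle|\le C\ell^{\rho+1/2}n^{L+4}\le C/n.$$

Hence (6.4) holds and (iii) fails. This completes the proof of Theorem 3. □

**Proof of Proposition 1(a).** Take $K=2$. Choose smooth functions $f_l(x)$ of unit norm, supported in disjoint intervals $I_l$. By (B3), there are $k_l\to\infty$ with $\|(I-P_{k_l})f_l\|\le1/\log k_l$. By the Riemann–Lebesgue lemma, there are $r_l$ with $\|P_{k_l'}(e^{\mathrm ir_lx}f_l)\|\le1/\log k_l$. Set $\Psi=r_lx$ on $I_l$ and $\Psi=0$ elsewhere. Then $\xi=P_{k_l}f_l$ satisfies (6.4).

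**Proof of Proposition 1(b).** Take $K=2$ and $\Psi=-x/2$ on $(-\pi,\pi)$. Since $a<1$, we have $k'-k=O(k^a\log k)$. Thus $n_{k'}-n_k+1\le n_kk^{-4c}$ for some $c>0$ and all large $k$. Lemma 3 of Appendix B, with $\Lambda=c\log k$, gives (6.4). □

## 7 Design Parameterization

**Smooth problems.** Under H2 and H3, take $b=1/(1+\delta)$. Since $\delta>L\ge1$, we have $b\delta>1/2$, and (3.4) holds for every $a$ in the nonempty range

$$\max\Big\{1-\frac bd,\ \frac{1+(1+L)b}2\Big\}<a<1.$$

After $k$ simulations, $\bar\phi^k$ has squared error $O_{\mathbb P}(k^{-2s/(2s+d)})$. This rate is already minimax in the regression model $H=z-\phi^\star(\theta)-v$ [Sto82]. The same run estimates each chaos coefficient and each moment of $\phi^\star(\theta)$ at the rate $k^{-1/2}$.

**Designs to avoid.** The admissible region of [CFGS17, (5.3)] can contain divergent designs once (1.2) is dropped. For $d=L=1$ and $\delta>4$, the pair $(a,b)=(3/4,1/8)$ belongs to that region but lies below the threshold of Theorem 1.

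**General problems.** No power design satisfies Theorem 3(i), whereas $\gamma_k=1/(k\log(k+1))$ does.

**Remaining questions.** On the line $a+b/d=1$, we have proved divergence in mean but not almost surely. We also do not know whether restarts are necessary for the almost sure statement of Theorem 2.

## A A Divergence Criterion

**Lemma 2.** *Assume H1. Let $H(z,v,\theta)=A(\theta)z+v$, with $A$ bounded and $v$ standard Gaussian, independent of $\theta$. Consider a sequence of pairs $k<k'$ with $k\to\infty$. Suppose that each pair comes with:*

- *a number $\lambda$ in a fixed compact subset of $(0,\infty)$, such that $\lambda(t_{k'}-t_k)\ge3\log k$;*
- *a Hilbert norm $|\cdot|_*$ on $\mathcal S_{n_{k'}}$, uniformly equivalent to $\|\cdot\|$, for which $P_k,\dots,P_{k'}$ are contractions;*
- *a function $\zeta\in\mathcal S_{n_k}$ with $\|\zeta\|=1$, and numbers $\epsilon_j\ge0$ with $\sum_{k<j\le k'}\gamma_j\epsilon_j\to0$, such that*

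$$-\langle P_j(A^\top+\lambda)(\zeta+w),w\rangle_*\le\epsilon_j\quad\text{for all }w\in\mathcal S_{n_j},\ k<j\le k'.\tag{A.1}$$

*Then $\limsup_j\|\phi^j\|=\infty$ a.s.*

*Proof.* Define backwards $\zeta_{k'}=\zeta$ and

$$\zeta_{j-1}=P_{j-1}\big[\zeta_j-\gamma_jA(\theta_j)^\top\zeta_j(\theta_j)\,\mathcal K_j(\theta_j,\cdot)\big].$$

The function $\zeta_j$ is measurable with respect to $\mathcal G_j:=\sigma(\theta_{j+1},\dots,\theta_{k'})$. The reproducing property of $\mathcal K_j$ gives

$$\langle\phi^j,\zeta_j\rangle=\langle\phi^{j-1},\zeta_{j-1}\rangle-\gamma_jV_j\cdot\zeta_j(\theta_j).$$

Given $\mathcal F_k\vee\mathcal G_k$, the variable $\langle\phi^{k'},\zeta\rangle$ is therefore Gaussian with variance

$$\mathsf v:=\sum_{k<j\le k'}\gamma_j^2|\zeta_j(\theta_j)|^2.$$

It suffices to show that $\mathsf v\to\infty$ in probability. Indeed, $\|\phi^{k'}\|$ then tends to infinity in probability, hence a.s. along a subsequence.

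Put $R_j:=\prod_{i=j+1}^{k'}(1+\lambda\gamma_i)$ and $w_j:=\zeta_j/R_j-\zeta$. Then $w_{k'}=0$ and

$$w_{j-1}=P_{j-1}\Big[w_j-\frac{\gamma_j}{1+\lambda\gamma_j}P_j(A^\top+\lambda)(\zeta+w_j)+\tilde\eta_j\Big].$$

Given $\mathcal G_j$, the term $\tilde\eta_j$ is centered, with second moment at most $C\gamma_j^2Q_j(1+\|w_j\|^2)$. By (A.1),

$$\mathbb E\big[|w_{j-1}|_*^2\mid\mathcal G_j\big]\le(1+C\gamma_j^2Q_j)|w_j|_*^2+C\gamma_j^2Q_j+2\gamma_j\epsilon_j.$$

The maximal inequality for nonnegative supermartingales shows that $\max_j\|w_j\|\to0$ in probability. So, with probability tending to $1$, we have $\|\zeta_j\|\ge R_j/2$ for all $j$.

Consider the block $k<j\le k+\lceil k^a\rceil$. Its step sizes have a bounded sum. It thus lies in $(k,k']$ for large $k$, and $R_j\ge ck^3$ on it. Since $\|\zeta_j\|_\infty^2\le Q_j\|\zeta_j\|^2$,

$$\mathbb P\big(|\zeta_j(\theta_j)|\ge\|\zeta_j\|/2\mid\mathcal G_j\big)\ge\frac3{4Q_j}.$$

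On the block, $Q_j\le Ck^{bL}=o(k^a)$. With probability tending to $1$, this event therefore occurs for some $j$ in the block. As $\gamma_j\ge ck^{-2}$, we then have $\mathsf v\ge ck^2$. □

## B Trigonometric Polynomials Adapted to a Jump

**Lemma 3.** *Let $\Lambda$ be large enough, and let $n,\ell\ge0$ be integers with $\ell+1\le ne^{-4\Lambda}$. There is a trigonometric polynomial $\xi$ on $(-\pi,\pi)$, of degree at most $n$ and unit norm, such that $\|\Pi_{n+\ell}(e^{-\mathrm ix/2}\xi)\|\le C/\Lambda$.*

*Proof.* Put $r=|1+e^{-\mathrm ix}|=2\cos(x/2)$ and $D_\rho=(1+\rho+e^{-\mathrm ix})^{-1/2}$ for $\rho\ge0$. Then $D_0=r^{-1/2}e^{\mathrm ix/4}$, so that $e^{-\mathrm ix/2}D_0=\overline{D_0}$. Since $|1+\rho+e^{-\mathrm ix}|\ge\max(\rho,r)$, we have for $\rho>0$

$$|D_\rho-D_01_{\{\rho<r\}}|\le r^{-1/2}e^{-|\log r-\log\rho|/2}.\tag{B.1}$$

Let $u_0=\Lambda-\log n$. Let $\varpi$ equal $1/\Lambda$ on $[u_0,u_0+\Lambda]$, equal $-1/\Lambda$ on $(u_0+\Lambda,u_0+2\Lambda]$, and vanish elsewhere. Set

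$$F=\int D_{e^u}\,\varpi(u)\,\mathrm du,\qquad G=D_0\int_{-\infty}^{\log r}\varpi(u)\,\mathrm du.$$

On $\{r\le1\}$, the measure $\mathrm dx/r$ is comparable to $\mathrm d\log r$. Hence $\|G\|^2\ge c\Lambda$. By (B.1) and Young's convolution inequality, this region contributes at most $C\int\varpi^2\le C/\Lambda$ to $\|F-G\|^2$. On $\{r>1\}$, (B.1) gives $|F-G|\le4/\Lambda$. Since $e^{-\mathrm ix/2}G=\overline G$, we obtain

$$\|F\|\ge c\Lambda^{1/2},\qquad\|e^{-\mathrm ix/2}F-\overline F\|\le C\Lambda^{-1/2}.\tag{B.2}$$

Next, $F=\sum_{j\ge0}F_je^{-\mathrm ijx}$, with real coefficients

$$F_j=\binom{-1/2}j\int(1+e^u)^{-j-1/2}\varpi(u)\,\mathrm du.$$

The binomial coefficient has modulus at most $(j+1)^{-1/2}$. Using $\int\varpi=0$, we get $|F_j|\le2(j+1)^{1/2}e^{3\Lambda}/n$. Using $(1+\rho)^{-j}\le1/(j\rho)$, we get $|F_j|\le2j^{-3/2}ne^{-\Lambda}$ for $j\ge1$. Therefore

$$\sum_{j\le\ell}F_j^2+\sum_{j>n}F_j^2\le Ce^{-2\Lambda}.\tag{B.3}$$

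Let $\xi$ be the normalized version of $e^{\mathrm inx}\sum_{j\le n}F_je^{-\mathrm ijx}$. Since $\Pi_{n+\ell}(e^{\mathrm inx}\overline F)=\sum_{j\le\ell}F_je^{\mathrm i(n+j)x}$, the claim follows from (B.2) and (B.3). □
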